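# Can a Network of Fixed Width Learn from Adaptively Chosen Data? A Theory of Exact Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms let the current model decide which examples it trains on next. Prioritized replay, distributionally robust reweighting, and on-policy preference learning all work this way. Their updates need not descend any fixed objective, and an example may be neglected for an arbitrarily long time.

Linear models tolerate such adaptivity. Existing guarantees for regression with wide neural networks either restrict the sampling weights or accumulate a linearization error, which forces the width to grow with the training time. This leaves two questions. *Is there a single width at which gradient descent converges under every reweighting of the data? At that width, does it remain a no-regret learner forever?*

We answer both affirmatively for two-layer ReLU networks with fixed output signs on a finite input set. The width is polynomial and depends on neither the horizon nor the sampling weights. The proof builds a comparator for which the linearization error is exactly zero along every trajectory. In contrast, the regret can be linear at every width once ReLU is replaced by softplus, GELU, or SiLU, or once the output layer is trained. For smooth architectures, we still obtain convergence under every reweighting, at an exponential width.

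## 1 Introduction

Neural networks are often trained on data that they select themselves. Prioritized replay favors examples with large errors (Schaul et al., 2016), robust optimization favors the worst groups (Sagawa et al., 2020), and on-policy preference learning compares responses drawn from the current policy (Gao et al., 2024). The order of the examples can even be chosen by an attacker (Shumailov et al., 2021).

In the neural tangent kernel (NTK) regime (Jacot et al., 2018), gradient descent is known to fit the data under uniform sampling. The proofs show that the loss decays geometrically, so the trajectory is short and the network stays nearly linear. Under adaptive weights, the loss can increase or stall for any length of time, and this argument breaks down.

A second approach tracks the distance to a comparator, as in online learning. It accommodates adaptivity, but pays a linearization error in every round. The resulting regret bounds have the form $O(\sqrt T+T\varepsilon_m)$, where $T$ is the horizon and $\varepsilon_m>0$ vanishes only as the width $m$ tends to infinity. For a given network, such a bound implies neither convergence nor sublinear regret.

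**Contribution.** We show that the term $T\varepsilon_m$ can be removed for the standard two-layer ReLU model, and cannot be removed for its closest variants. We work with $n$ inputs, which may be revisited indefinitely.

- At a polynomial width, projected gradient descent has regret $O(\sqrt T)$ for all $T$ and all Lipschitz convex losses (Corollary 4.4).
- At the same width, unprojected gradient descent on realizable data converges under every sequence of weights and fits every example of infinite total weight (Theorem 4.5). When all examples are fitted, the weights affect a test prediction by only $O(m^{-1/2})$ (Corollary 4.6).
- With softplus, GELU, or SiLU, or with a trained output layer, the regret can be linear at every width (Theorem 6.2).
- For smooth networks of any depth, convergence under every reweighting holds at a width that is exponential in $n$ but independent of the weights (Theorem 6.3).

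The ReLU analysis has two steps. We first confine each neuron to a small ball without bounding the length of its path. We then place each neuron of the comparator exactly on the kinks that the corresponding trained neuron might cross, which makes those crossings harmless.

**Related Work.** Du et al. (2019), Allen-Zhu et al. (2019), and Oymak and Soltanolkotabi (2019) prove convergence with full batches or uniform sampling. The closest work on reweighting is Zhai et al. (2023), who show that reweighted training of a wide smooth network learns nearly the same predictor as unweighted training. They assume that the weights converge to strictly positive limits. For regression, we require only that the weights of each example have infinite sum.

Cao and Gu (2019), Chen et al. (2021), and Deb et al. (2024) give online guarantees in which the width grows with the horizon. They allow a new input in each round, whereas we use a finite input set. Controlling non-gradient dynamics of a wide network by one-point monotonicity and the distance to a comparator near initialization is the approach of Cai et al. (2019) and Zhang et al. (2020). We follow it, and eliminate the additive error that appears in their bounds. Our use of homogeneity follows Ji and Telgarsky (2020), where a classification margin absorbs that error. To our knowledge, no previous polynomial width suffices for all reweightings in regression, or for sublinear regret at all horizons.

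Several tools have older roots. Lemma 5.2 resembles the oscillation inequalities for reflected processes (Bernard and El Kharroubi, 1991). The limit-point argument in Theorem 4.5 adapts Elsner et al. (1992). Li et al. (2022) use Lie brackets to study path dependence in reparameterized gradient flows. Finally, Güntürk and Thao (2019) prove that iterated projections have bounded length, and Beyn and Elsner (1997) construct norms that certify such bounds.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_A=(z^\top Az)^{1/2}$, and $[n]=\{1,\dots,n\}$. The orthogonal projection onto a subspace $E$ is $P_E$.

## 2 Background

### 2.1 Adaptive Reweighting

Fix inputs $x_1,\dots,x_n\in\mathbb R^d$. A model has outputs $f(\theta)=(f(x_i;\theta))_{i\in[n]}$ and Jacobian $J(\theta)$. Given losses $\ell_1,\dots,\ell_K:\mathbb R^n\to\mathbb R$, reweighted gradient descent is
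$$\theta(t+1)=\theta(t)-\eta\, J(\theta(t))^\top g_t,\qquad g_t=\sum_{k=1}^K\pi_t(k)\,\nabla\ell_k\big(f(\theta(t))\big).\tag{2.1}$$
Here $\pi_t$ is any probability vector, which may depend on the initialization and the whole history. Point masses give stochastic gradient descent in an arbitrary order.

### 2.2 Regret and One-Point Monotonicity

For arbitrary vectors $g_t\in\mathbb R^n$, the regret against $y\in\mathbb R^n$ is
$$\mathrm{Reg}_T(y)=\sum_{t=0}^{T-1}\langle g_t,\ f(\theta(t))-y\rangle .$$
If $g_t$ is a subgradient at $f(\theta(t))$ of a convex loss revealed in round $t$, this bounds the cumulative excess loss over $y$.

For a linear model with $f(\theta^y)=y$, we have
$$J(\theta)(\theta-\theta^y)=f(\theta)-y.\tag{2.2}$$
Thus, one-point monotonicity in the outputs, $\langle g,f(\theta)-y\rangle\ge0$, implies that the update direction points toward $\theta^y$. Earlier NTK analyses establish (2.2) approximately. We establish it exactly.

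## 3 Gradient Descent with a Two-Layer Network

**Parameterization.** We use the network of Du et al. (2019),
$$f(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j^\top x),\qquad \sigma(z)=\max\{z,0\},\qquad\theta=(w_1,\dots,w_m).$$
The signs $a_j\sim\mathrm{Unif}\{\pm1\}$ and the initial weights $w_j(0)\sim N(0,I_d)$ are independent. The signs are not trained. With the convention $\sigma'(0)=0$, block $(i,j)$ of $J(\theta)$ is $m^{-1/2}a_j\mathbf 1\{w_j^\top x_i>0\}x_i^\top$. For unit inputs,
$$J(\theta)\theta=f(\theta),\qquad \|J(\theta)^\top g\|\le\|g\|_1.\tag{3.1}$$

**Dynamics.** Fix $B\ge1$, and let $\Pi$ be the projection onto the ball of radius $4B$ around $\theta(0)$. A *trajectory* is any sequence
$$\theta(t+1)=\Pi\big[\theta(t)-\eta_t\,J(\theta(t))^\top g_t\big]\tag{3.2}$$
with $\eta_t>0$ and $g_t\in\mathbb R^n$. Under (2.1), the projection will turn out to be inactive.

**Function Class.** Let $H=\mathbb E[J(\theta(0))J(\theta(0))^\top]$ be the NTK matrix. We compete with the kernel ball
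$$\mathcal F_B=\big\{y\in\mathbb R^n:\ \|y-f(\theta(0))\|_{H^{-1}}\le B\big\}.$$

## 4 Main Results

We begin with conditions on the inputs and the losses. The first is used throughout §4, and the second only in §4.2.

**Assumption 4.1.** The inputs are unit vectors, and $\lambda=\lambda_{\min}(H)>0$.

Positivity holds whenever no two inputs are parallel (Du et al., 2019, Theorem 3.1). Since $\mathbb E\|f(\theta(0))\|^2=n/2$, any fixed $y\in[-1,1]^n$ belongs to $\mathcal F_B$ with probability at least $1-\delta$ when $B=2\sqrt{n/(\lambda\delta)}$.

Let $\phi\in(0,1]$ be the smallest singular value among all matrices whose columns are at most three linearly independent inputs. It is positive for every finite data set, since dependent triples are excluded. For inputs in $\{\pm d^{-1/2}\}^d$, the Gram determinants involved are at least $d^{-3}$, so $\phi\ge d^{-3/2}/3$.

**Assumption 4.2.** The losses $\ell_k$ are convex, differentiable, and nonnegative. They vanish at a common point $y\in\mathcal F_B$, and $\|\nabla\ell_k\|_1^2\le2\beta\ell_k$ for some $\beta>0$.

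The squared losses $\ell_i(z)=(z_i-y_i)^2/2$ satisfy this with $\beta=1$.

### 4.1 Exact Monotonicity and Regret

**Theorem 4.3.** Let Assumption 4.1 hold, let $\delta\in(0,1)$, and suppose that
$$m\ge \frac{C\,n^9B^6}{\lambda^3\phi^{16}\delta^2}\tag{4.1}$$
for a sufficiently large absolute constant $C$. With probability at least $1-\delta$ over the initialization, each $y\in\mathcal F_B$ has a comparator $\theta^y$ with $\|\theta^y-\theta(0)\|\le2B$ such that
$$J(\theta(t))\big(\theta(t)-\theta^y\big)=f(\theta(t))-y\tag{4.2}$$
for every trajectory and every $t\ge0$.

The activation patterns may change infinitely often, so the network need not be linear along a trajectory. We have not optimized the exponents in (4.1). Some polynomial dependence on $n$ is needed to fit all of $\mathcal F_B$, because the range of $f$ has empty interior when $md<n$.

**Corollary 4.4.** On the event of Theorem 4.3, suppose that $\|g_t\|_1\le1$ for all $t$. For every $y\in\mathcal F_B$:

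(i) the stepsize $\eta_t=2B/\sqrt T$ gives $\mathrm{Reg}_T(y)\le2B\sqrt T$;

(ii) the stepsizes $\eta_t=4B/\sqrt{t+1}$ give $\mathrm{Reg}_T(y)\le9B\sqrt T$ simultaneously for all $T$.

*Proof.* By (3.1) and (4.2),
$$\big\|\theta(t)-\eta_tJ(\theta(t))^\top g_t-\theta^y\big\|^2\le\|\theta(t)-\theta^y\|^2-2\eta_t\langle g_t,f(\theta(t))-y\rangle+\eta_t^2\|g_t\|_1^2.\tag{4.3}$$
The projection does not increase the distance to $\theta^y$. We divide by $2\eta_t$ and sum, as in Zinkevich (2003). A constant stepsize gives the bound $2B^2/\eta+\eta T/2$. Since $\|\theta(t)-\theta^y\|\le6B$, nonincreasing stepsizes give $18B^2/\eta_{T-1}+\sum_{t<T}\eta_t/2$. Substituting the two choices proves the claim. ∎

### 4.2 Global Optimality and Convergence under Every Reweighting

**Theorem 4.5.** On the event of Theorem 4.3, let Assumption 4.2 hold and let $0<\eta\le1/(2\beta)$. For every sequence $(\pi_t)$, the unprojected iteration (2.1) satisfies
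$$\sum_{t=0}^\infty\mathcal L_t\le\frac{4B^2}{\eta},\qquad\text{where }\ \mathcal L_t=\sum_k\pi_t(k)\,\ell_k\big(f(\theta(t))\big).$$
Moreover, $\theta(t)$ converges to a limit $\theta^\infty$, and $\ell_k(f(\theta^\infty))=0$ for every $k$ with $\sum_t\pi_t(k)=\infty$.

In particular, stochastic gradient descent interpolates the data in any order that visits each example infinitely often. The condition on the weights cannot be dropped even for linear models. The next result shows that the order also has little effect away from the training set.

**Corollary 4.6.** Fix a unit vector $x$. Under the conditions of Theorem 4.3, the following holds with probability at least $1-2\delta$. Take any two runs of (2.1) on the squared losses, with the same initialization, the same $y\in\mathcal F_B$, and stepsizes in $(0,1/2]$. If both give every example infinite total weight, their limiting predictions at $x$ differ by
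$$O\big(n^3B^2\lambda^{-2}\phi^{-4}\delta^{-1}m^{-1/2}\big).$$

The proof is in §A.3.

## 5 Proof of Main Results

The argument rests on two lemmas, one about the initialization and one about a single neuron. Set
$$\rho=12B\sqrt{\frac n{\lambda m}},\qquad\gamma=\frac{41\rho}{\phi^2},\qquad E_j=\mathrm{span}\{x_i:\ |x_i^\top w_j(0)|\le\gamma\}.$$
Thus, $E_j$ is spanned by the inputs whose kinks lie near neuron $j$. Let $\mathcal S=\{j:E_j=\{0\}\}$. Write $J_0=J(\theta(0))$, let $J_{\mathcal S}$ be $J_0$ with the blocks of neurons outside $\mathcal S$ set to zero, and put $H_{\mathcal S}=J_{\mathcal S}J_{\mathcal S}^\top$. Finally, let $\xi=(P_{E_j}w_j(0))_{j\in[m]}$.

**Lemma 5.1.** Under (4.1), with probability at least $1-\delta$:

(i) $\dim E_j\le2$ for all $j$, and $m-|\mathcal S|\le4mn\gamma/\delta$;

(ii) $H/2\preceq H_{\mathcal S}\preceq J_0J_0^\top\preceq2H$;

(iii) $\|\xi\|\le1/6$.

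The proof is in §A.1.

The projection in step $t$ multiplies the displacement from $\theta(0)$ by some $c_t\in(0,1]$. Define
$$\alpha(0)=0,\qquad\alpha(t+1)=c_t\big(\alpha(t)-\eta_tg_t\big).$$
For a given neuron $j$, write $\Delta_t=w_j(t)-w_j(0)$ and $q_i(t)=\mathbf 1\{x_i^\top w_j(t)>0\}$. Then (3.2) reads
$$\Delta_{t+1}-c_t\Delta_t=\frac{a_j}{\sqrt m}\sum_{i=1}^nq_i(t)\big(\alpha_i(t+1)-c_t\alpha_i(t)\big)x_i.\tag{5.1}$$
We say that input $x_i$ *switches* at time $t\ge1$ if $q_i(t)\ne q_i(t-1)$.

**Lemma 5.2.** Suppose that $\|\alpha(t)\|_1\le\rho\sqrt m/2$ for all $t\le T$. If the inputs that switch for neuron $j$ before time $T$ span a space of dimension at most two, then $\|w_j(T)-w_j(0)\|\le\gamma$.

The proof is in §A.2. The bound involves the size of $\alpha$, but neither its total variation nor the number of switches. This is why the horizon does not enter (4.1).

*Proof of Theorem 4.3.* We work on the event of Lemma 5.1. We first show by induction that every trajectory satisfies
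$$\|\alpha(t)\|_1\le\rho\sqrt m/2,\qquad\max_j\|w_j(t)-w_j(0)\|\le\gamma\qquad\text{for all }t.\tag{5.2}$$
This is clear for $t=0$. Suppose that it holds for $t<T$. Then every input that switches for neuron $j$ before time $T$ lies in $E_j$. In particular, no input switches for $j\in\mathcal S$. By (5.1), the joint displacement of these neurons at time $T$ is $J_{\mathcal S}^\top\alpha(T)$. Hence
$$\frac\lambda2\|\alpha(T)\|^2\le\|J_{\mathcal S}^\top\alpha(T)\|^2\le\|\theta(T)-\theta(0)\|^2\le16B^2,$$
which gives $\|\alpha(T)\|_1\le6B\sqrt{n/\lambda}=\rho\sqrt m/2$. Since $\dim E_j\le2$, Lemma 5.2 completes the induction.

For $y\in\mathcal F_B$, define
$$\theta^y=\theta(0)-\xi+J_{\mathcal S}^\top H_{\mathcal S}^{-1}\big(y-f(\theta(0))+J_0\xi\big).$$
Since $J_0\theta(0)=f(\theta(0))$ and $J_0J_{\mathcal S}^\top=H_{\mathcal S}$, we have $J_0\theta^y=y$. Lemma 5.1(ii) gives $\|J_{\mathcal S}^\top H_{\mathcal S}^{-1}z\|\le\sqrt2\|z\|_{H^{-1}}$ and $\|J_0\xi\|_{H^{-1}}\le\sqrt2\|\xi\|$. Therefore,
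$$\|\theta^y-\theta(0)\|\le\sqrt2B+3\|\xi\|\le2B.$$

The last term in $\theta^y$ is supported on $\mathcal S$, so each block $w_j^y$ of $\theta^y$ is orthogonal to $E_j$. Now consider any pair $(i,j)$. If $x_i\in E_j$, then $x_i^\top w_j^y=0$. Otherwise, $|x_i^\top w_j(0)|>\gamma$, and $x_i$ never switches by (5.2). In both cases,
$$\mathbf 1\{x_i^\top w_j(t)>0\}\,x_i^\top w_j^y=\mathbf 1\{x_i^\top w_j(0)>0\}\,x_i^\top w_j^y.$$
It follows that $J(\theta(t))\theta^y=J_0\theta^y=y$. Subtracting this from the identity in (3.1) proves (4.2). ∎

*Proof of Theorem 4.5.* Run (3.2) with the stepsize and the vectors $g_t$ of (2.1). Assumption 4.2 and Jensen's inequality give
$$\langle g_t,f(\theta(t))-y\rangle\ge\mathcal L_t,\qquad\|g_t\|_1^2\le2\beta\mathcal L_t.$$
The right-hand side of (4.3) is thus at most $\|\theta(t)-\theta^y\|^2-\eta\mathcal L_t$. By induction, every point before projection is within $2B$ of $\theta^y$, and hence within $4B$ of $\theta(0)$. So the projection is inactive, and summation gives $\sum_t\mathcal L_t\le4B^2/\eta$.

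Let $\theta^\infty$ be a limit point of the bounded sequence $\theta(t)$, and let $I=\{k:\ell_k(f(\theta^\infty))=0\}$. Choose a ball $N$ around $\theta^\infty$ and a constant $c>0$ such that, on $N$, every nonzero preactivation of $\theta^\infty$ keeps its sign and $\ell_k(f(\theta))\ge c$ for all $k\notin I$. The first property gives $J(\theta)\theta^\infty=f(\theta^\infty)$ for $\theta\in N$.

Put $U_k(\theta)=\theta-\eta J(\theta)^\top\nabla\ell_k(f(\theta))$ and take $\theta\in N$. For $k\in I$, we repeat the preceding computation with $(\theta^\infty,f(\theta^\infty))$ in place of $(\theta^y,y)$ and obtain $\|U_k(\theta)-\theta^\infty\|\le\|\theta-\theta^\infty\|$. For $k\notin I$, we have $\|U_k(\theta)-\theta\|\le\eta\sqrt{2\beta/c}\;\ell_k(f(\theta))$. Averaging over $\pi_t$ gives
$$\|\theta(t+1)-\theta^\infty\|\le\|\theta(t)-\theta^\infty\|+\eta\sqrt{2\beta/c}\;\mathcal L_t\qquad\text{whenever }\theta(t)\in N.$$
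There are times $t$ at which both $\|\theta(t)-\theta^\infty\|$ and $\sum_{s\ge t}\mathcal L_s$ are arbitrarily small. From such a time on, the iterates stay in $N$ and remain arbitrarily close to $\theta^\infty$. Hence $\theta(t)\to\theta^\infty$. For $k\notin I$, we eventually have $c\,\pi_t(k)\le\mathcal L_t$, so $\sum_t\pi_t(k)<\infty$. ∎

## 6 Extension to Preference Learning and Other Architectures

In §6.1, we apply Theorem 4.5 to on-policy sampling. In §6.2, we show that Corollary 4.4 fails for nearby architectures. In §6.3, we show that convergence on realizable data nevertheless holds for smooth models.

### 6.1 On-Policy Preference Learning

Let each input encode a prompt and a response, with reward vector $y\in\mathcal F_B$. For each prompt, the policy is $p_\theta(i)\propto p_{\rm ref}(i)\exp(f_i(\theta)/\nu)$, where $p_{\rm ref}$ is positive and $\nu>0$. The optimal KL-regularized policy is $p^*(i)\propto p_{\rm ref}(i)\exp(y_i/\nu)$.

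In each round, we draw a prompt from a fixed distribution of full support and two independent responses $i,i'$ from the current policy. We then take a gradient step on
$$\ell_{i,i'}(z)=\tfrac12(z_i-z_{i'}-y_i+y_{i'})^2,$$
which regresses relative rewards as in Gao et al. (2024).

**Corollary 6.1.** On the event of Theorem 4.3, if $0<\eta\le1/8$, then $p_{\theta(t)}\to p^*$ almost surely.

*Proof.* Assumption 4.2 holds with $\beta=4$. The iterates stay in a fixed ball, so the conditional probability of each pair is bounded away from zero. Each pair is therefore drawn infinitely often almost surely. By Theorem 4.5, $f(\theta^\infty)-y$ is constant over the responses to each prompt. ∎

The width depends on neither $\nu$ nor $p_{\rm ref}$, although the sampling probabilities can be exponentially small in $1/\nu$.

### 6.2 Linear Regret for Nearby Architectures

Consider two modifications of the network in §3.

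**(a)** The activation is softplus, GELU, or SiLU. The inputs are a unit vector $x_1$ and $x_2=-x_1$.

**(b)** The activation is ReLU, and $\theta$ also contains the output weights $a_j$. The inputs are the vertices of a regular pentagon on the unit circle.

Both input sets satisfy Assumption 4.1 for the original network, with $H=I/2$ in (a). Corollary 4.4 thus applies to both before the modification.

**Theorem 6.2.** In either case, fix any width $m$ and any $c>0$. Almost surely, every neighborhood of $f(\theta(0))$ contains a vector $y$ with the following property. There is $c'>0$ such that, for every sufficiently large $T$, some sequence with $\|g_t\|_1\le1$ forces (3.2) with $\eta_t=c/\sqrt T$ to incur
$$\mathrm{Reg}_T(y)\ge c'T.$$

The proof is in §A.4. The constant $c'$ is not explicit and may depend on $m$, $c$, $y$, and the initialization. The failure is not caused by approximation error: whenever $J(\theta(0))$ has full row rank, every $y$ sufficiently close to $f(\theta(0))$ is represented by a parameter close to $\theta(0)$.

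### 6.3 Global Convergence for Smooth Architectures

Let $f$ be any continuously differentiable model with $n$ outputs. Suppose that $H_0=J_0J_0^\top$ has its spectrum in $[\lambda_0,\kappa\lambda_0]$ with $\lambda_0>0$. Let $\|y-f(\theta(0))\|_{H_0^{-1}}\le B$ and $\Gamma=(5\sqrt\kappa)^n$.

**Theorem 6.3.** Suppose that $\|J(\theta)-J_0\|\le\epsilon\sqrt{\lambda_0}$ whenever $\|\theta-\theta(0)\|\le4\Gamma B$, where $\epsilon\le1/(6\sqrt\kappa\,\Gamma)$. Run (2.1) on the squared losses with $0<\eta\le1/\max_i(H_0)_{ii}$ and arbitrary weights. Then the path of the iterates has length at most $4\Gamma B$. If every example has infinite total weight, the limit satisfies $f(\theta^\infty)=y$ and
$$\big\|\theta^\infty-\theta(0)-J_0^\top H_0^{-1}\big(y-f(\theta(0))\big)\big\|\le6\epsilon\Gamma B.$$

The proof is in §A.5. For the network in §3 with a smooth activation satisfying $|\sigma''|\le1$, we have $\|J(\theta)-J_0\|\le\sqrt{n/m}\,\|\theta-\theta(0)\|$. Hence $m\ge576\kappa n\Gamma^4B^2/\lambda_0$ suffices. For smooth networks of fixed depth, Liu et al. (2020) show that the Hessian of each output has norm $\tilde O(\mathrm{poly}(R)/\sqrt m)$ within distance $R$ of initialization, with high probability. The hypothesis therefore also holds for these networks at a width independent of the weights. We do not know whether the exponential dependence on $n$ is necessary in this setting.

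## A Proofs for §4–6

If two nonparallel inputs $x,x'$ span $E$, the definition of $\phi$ gives
$$\|P_Ev\|\le\phi^{-1}\big(|x^\top v|^2+|x'^\top v|^2\big)^{1/2}\qquad\text{for all }v.\tag{A.1}$$

### A.1 Proof of Lemma 5.1

Since $\lambda,\phi\le1\le B$, condition (4.1) with $C$ large enough implies
$$mn^3\gamma^3\le\frac{\delta\phi^2}{288},\qquad16n^2\gamma\le\lambda\delta,\qquad m\ge\frac{64n^2}{\lambda^2\delta}.\tag{A.2}$$

**Proof of (i).** For three linearly independent inputs, the product of the singular values is at least $\phi^2$, since the largest is at least one. Their initial preactivations at a given neuron therefore have joint density at most $(2\pi)^{-3/2}\phi^{-2}$. They all lie in $[-\gamma,\gamma]$ with probability at most $\gamma^3/\phi^2$. By a union bound, some $E_j$ has dimension at least three with probability at most $mn^3\gamma^3/\phi^2\le\delta/4$.

Also, $\mathbb P(j\notin\mathcal S)\le n\gamma$. Markov's inequality gives the bound on $m-|\mathcal S|$ with failure probability at most $\delta/4$.

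**Proof of (ii).** Each entry of $J_0J_0^\top$ is an average of $m$ independent variables in $[-1,1]$, so $\mathbb E\|J_0J_0^\top-H\|_{\rm F}^2\le n^2/m$. Hence $\|J_0J_0^\top-H\|\le\lambda/4$, with failure probability at most $\delta/4$. Each neuron contributes a positive semidefinite matrix of norm at most $n/m$. By (i) and (A.2),
$$0\preceq J_0J_0^\top-H_{\mathcal S}\preceq(4n^2\gamma/\delta)I\preceq(\lambda/4)I.$$
Together with $H\succeq\lambda I$, these bounds prove (ii).

**Proof of (iii).** By (i) and (A.1), each nonzero block of $\xi$ has squared norm at most $2\gamma^2/\phi^2$. Thus, $\|\xi\|^2\le8mn\gamma^3/(\delta\phi^2)\le1/36$. ∎

### A.2 Proof of Lemma 5.2

Write $w=w_j(0)$. For $0\le s\le t\le T$, define
$$c_{s,t}=\prod_{\tau=s}^{t-1}c_\tau\in(0,1],\qquad D_{s,t}=\Delta_t-c_{s,t}\Delta_s,$$
so that $D_{0,t}=\Delta_t$. Let $E(s,t)$ be the span of the inputs that switch at times strictly between $s$ and $t$. Iterating (5.1) gives
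$$D_{s,t}=\frac{a_j}{\sqrt m}\sum_{i=1}^nx_i\sum_{\tau=s}^{t-1}q_i(\tau)\,c_{\tau+1,t}\big(\alpha_i(\tau+1)-c_\tau\alpha_i(\tau)\big).$$
If $x_i$ does not switch strictly between $s$ and $t$, the inner sum telescopes to $q_i(s)(\alpha_i(t)-c_{s,t}\alpha_i(s))$. All remaining terms lie in $E(s,t)$. Therefore,
$$\|P_{E(s,t)^\perp}D_{s,t}\|\le\frac{\|\alpha(t)\|_1+\|\alpha(s)\|_1}{\sqrt m}\le\rho.\tag{A.3}$$

We record two facts about an input $x$ that switches at time $\tau$. First,
$$|x^\top\Delta_\tau|\le|x^\top w|+\rho.\tag{A.4}$$
Indeed, (A.3) gives $\|\Delta_\tau-c_{\tau-1}\Delta_{\tau-1}\|\le\rho$. If (A.4) failed, then $x^\top\Delta_\tau$ and $x^\top\Delta_{\tau-1}$ would have the same sign and both exceed $|x^\top w|$ in absolute value. No switch could then occur. Second, if this is the first switch of $x$, its activation at time $\tau$ differs from the initial one, so
$$|x^\top w|\le\|\Delta_\tau\|.\tag{A.5}$$

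**Switches along one line.** Suppose that $E(s,t)$ is spanned by one input $x$. Let $\tau_1\le\tau_2$ be the first and last switching times strictly between $s$ and $t$. Then
$$D_{s,t}=D_{\tau_2,t}+c_{\tau_2,t}\Delta_{\tau_2}-c_{\tau_1,t}\Delta_{\tau_1}+c_{\tau_1,t}D_{s,\tau_1}.$$
The first and last terms have norm at most $\rho$ by (A.3). Applying (A.4) to the other two gives $|x^\top D_{s,t}|\le2|x^\top w|+4\rho$. Adding the orthogonal component, we obtain
$$\|D_{s,t}\|\le2|x^\top w|+5\rho.\tag{A.6}$$
By (A.3) and (A.5), an input $x$ that switches at the earliest switching time of the trajectory satisfies $|x^\top w|\le\rho$. Hence
$$\dim E(0,t)\le1\quad\Longrightarrow\quad\|\Delta_t\|\le7\rho.\tag{A.7}$$

**Switches in a plane.** It remains to treat the case where $E=E(0,T)$ has dimension two. Let $x$ be an input that switches earliest, and let $x'$ switch earliest among the inputs not parallel to $x$. We have $|x^\top w|\le\rho$, and (A.5) and (A.7) give $|x'^\top w|\le7\rho$. By (A.1),
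$$\|P_Ew\|\le b:=8\rho/\phi.$$
Every input in $E$ thus has initial preactivation at most $b$ in absolute value.

Now look backward from $T$. Let $v$ be an input that switches at the last switching time $\tau<T$. Let $\tau'<T$ be the last time at which an input not parallel to $v$ switches, and call that input $v'$. Then $E(\tau,T)=\{0\}$ and $E(\tau',T)\subseteq\mathrm{span}(v)$. By (A.3), (A.4), and (A.6),
$$|v^\top\Delta_T|\le|v^\top\Delta_\tau|+\|D_{\tau,T}\|\le b+2\rho,$$
$$|v'^\top\Delta_T|\le|v'^\top\Delta_{\tau'}|+\|D_{\tau',T}\|\le3b+6\rho.$$
Since $v$ and $v'$ span $E$, (A.1) and (A.3) yield
$$\|\Delta_T\|\le(4b+8\rho)/\phi+\rho\le41\rho/\phi^2=\gamma.\qquad∎$$

### A.3 Proof of Corollary 4.6

Call neuron $j$ regular if $j\in\mathcal S$ and $|x^\top w_j(0)|>\gamma$. By Markov's inequality, with probability at least $1-2\delta$, the event of Lemma 5.1 holds and at most $5mn\gamma/\delta$ neurons are not regular.

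For $x'\in\{x,x_1,\dots,x_n\}$, let $k(x')=J_0\nabla_\theta f(x';\theta(0))$, whose entries lie in $[-1,1]$. By (5.1) and (5.2), a regular neuron contributes equally to $f(x';\theta(t))-f(x';\theta(0))$ and to $k(x')^\top\alpha(t)$. Any other neuron contributes at most $\gamma/\sqrt m$ to each in absolute value. Thus,
$$\big|f(x';\theta(t))-f(x';\theta(0))-k(x')^\top\alpha(t)\big|\le\varepsilon:=10n\gamma^2\sqrt m/\delta.$$
Let $\alpha$ and $\alpha'$ belong to the two runs. Both runs converge to interpolants by Theorem 4.5. Taking $x'=x_i$ gives
$$\limsup_t\|J_0J_0^\top(\alpha(t)-\alpha'(t))\|\le2\sqrt n\,\varepsilon,$$
so $\limsup_t\|\alpha(t)-\alpha'(t)\|_1\le4n\varepsilon/\lambda$. Taking $x'=x$ bounds the difference of the limiting predictions by $2\varepsilon+4n\varepsilon/\lambda$. Substituting the value of $\gamma$ proves the claim. ∎

### A.4 Proof of Theorem 6.2

A *control* of duration $L$ is a piecewise constant function $g:[0,L]\to\mathbb R^n$ with $\|g\|_1\le1$. We use the following form of the Chow–Rashevskii theorem (Montgomery, 2002, Chapter 2).

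**Lemma A.1.** Let $X_1,\dots,X_n$ be smooth vector fields on a manifold. Suppose that they and their iterated Lie brackets span the tangent space at $p$. For every $L>0$, the points reachable from $p$ along $\dot q=\sum_ig_iX_i(q)$ by controls of duration $L$ contain a neighborhood of $p$.

Let $\Omega$ be a closed ball around $\theta(0)$ that lies inside the projection ball and on a neighborhood of which $f$ is smooth. It exists almost surely. We study the flow $\dot\theta=-J(\theta)^\top g$, and fix $L$ so small that every path of duration $L$ from $\theta(0)$ stays in the interior of $\Omega$. The *gain* of a path is $\int\langle g,f(\theta)-y\rangle\,\mathrm dt$.

**Step 1: a closed loop with $\int g\ne0$.**

In case (a), only the coordinates $z_j=x_1^\top w_j$ move. All three activations satisfy $\sigma'(z)+\sigma'(-z)=1$. Adding a coordinate $\zeta$ with $\dot\zeta=g_2$, we obtain
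$$(\dot z,\dot\zeta)=g_2X-(g_1+g_2)Y,\qquad X=\Big(\frac{a}{\sqrt m},\,1\Big),\qquad Y=\Big(\Big(\frac{a_j\sigma'(z_j)}{\sqrt m}\Big)_j,\,0\Big).$$
Since $X$ is constant,
$$\mathrm{ad}_X^{2l-1}Y=m^{-l}\big((\sigma^{(2l)}(z_j))_j,\,0\big).$$
In each case, $\sigma''$ is a nonzero real analytic Schwartz function. Taking Fourier transforms shows that $\sigma^{(2)},\sigma^{(4)},\dots,\sigma^{(2m)}$ are linearly independent. Hence $\det[\sigma^{(2l)}(z_j)]_{l,j\in[m]}$ is a nonzero analytic function of $z$, and is almost surely nonzero at initialization. These brackets and $X$ then span $\mathbb R^{m+1}$. Lemma A.1 gives a control from $(z(0),0)$ to $(z(0),\zeta)$ with $\zeta\ne0$.

In case (b), we have $f_i(\theta)=\theta^\top A_i\theta/2$ on $\Omega$. Here $A_i$ is block diagonal, and its block acting on $(w_j,a_j)$ is
$$\frac{\mathbf 1\{x_i^\top w_j(0)>0\}}{\sqrt m}\begin{pmatrix}0&x_i\\x_i^\top&0\end{pmatrix}.$$
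Let $\mathfrak g$ be the Lie algebra generated by the $A_i$. Almost surely, every neuron is active on at least two nonparallel inputs. So $\mathfrak g$ projects onto the simple algebra $\mathfrak{so}(2,1)$ in every block. Its radical projects to a solvable ideal in each block, and is therefore zero. Thus, $\mathfrak g$ is semisimple and $[\mathfrak g,\mathfrak g]=\mathfrak g$.

It follows that the elements $(-A_i,e_i)$ generate $\mathfrak g\oplus\mathbb R^n$, where the $e_i$ are the standard basis vectors. Let $G$ be the connected matrix group with Lie algebra $\mathfrak g$. We apply Lemma A.1 on $G\times\mathbb R^n$ to
$$\dot M=-\sum_ig_iA_iM,\qquad\dot\zeta=g,\qquad(M(0),\zeta(0))=(I,0).$$
It gives a control with $M(L)=I$ and $\zeta(L)\ne0$. This control returns every nearby starting point to itself.

**Step 2: choice of $y$.** Since $\int g\ne0$, the gain of the loop is a nonconstant affine function of $y$. Choose $y$ in the given neighborhood so that the gain is nonzero. Replacing $g(t)$ by $-g(L-t)$ reverses the loop and negates its gain. We may thus assume that the gain is $2\mu>0$.

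**Step 3: repetition in discrete time.** We implement a control of duration $L'$ in $\lceil L'/\eta\rceil$ rounds by setting $g_t=g(t\eta)$. This is Euler's method. For a fixed control, the error in the path is $O(\eta)$, locally uniformly in the starting point. So is the difference between the gain and $\eta$ times the regret incurred. In unused rounds, we set $g_t=0$.

In case (b), one discrete loop acts by a matrix $M_\eta=I+O(\eta)$. There is a neighborhood $N$ of $\theta(0)$ such that, for small $\eta$, a discrete loop started in $N$ stays in $\Omega$ and adds at least $\mu/\eta$ to the regret. We have $\|M_\eta^k-I\|\le e^{O(k\eta)}-1$. Hence, for a small constant $\varepsilon>0$, the first $\lfloor\varepsilon/\eta\rfloor$ loops all start in $N$ and together take at most $T=c^2/\eta^2$ rounds. Their regret is at least $\lfloor\varepsilon/\eta\rfloor\mu/\eta\ge c'T$.

In case (a), Lemma A.1 and time reversal give a compact neighborhood $N$ of $z(0)$ whose points can all be steered to $z(0)$ in time $L$ within the interior of $\Omega$. The gains of these paths are at least some constant $-C_0$. Append $k$ loops, where $2\mu k\ge C_0+2$. Every point of $N$ now has a control of duration $L'=(k+1)L$ that ends at $z(0)$ with gain at least $2$.

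By continuity and compactness, finitely many of these controls suffice for the following. For every sufficiently small $\eta$ and every starting point in $N$, one of their discretizations stays in $\Omega$, ends in $N$, and adds at least $1/\eta$ to the regret. Concatenating $\lfloor T/\lceil L'/\eta\rceil\rfloor$ such segments gives regret at least $c'T$. ∎

### A.5 Proof of Theorem 6.3

Let $b_1,\dots,b_n$ be the rows of $J_0$, and let $\Pi_i$ be the orthogonal projection onto $b_i^\perp$. We first bound the length of iterated projections with an explicit constant.

**Lemma A.2.** Every sequence $z_{t+1}=\Pi_{i_t}z_t$ satisfies $\sum_t\|z_{t+1}-z_t\|\le\Gamma\|z_0\|$.

*Proof.* For $S\subseteq[n]$, let $d_S(z)$ be the norm of the projection of $z$ onto $\mathrm{span}\{b_i:i\in S\}$. With $u=J_0z$, we have $d_S^2=u_S^\top((H_0)_{SS})^{-1}u_S$. The spectral bounds on $H_0$ give
$$d_{S\cup\{i\}}\le\sqrt\kappa\,(d_S+d_{\{i\}}).\tag{A.8}$$
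Set $\Lambda=5\sqrt\kappa$ and define
$$\psi_k=\min_{|S|\ge k}\Lambda^{-|S|}d_S,\qquad\Phi=\sum_{k=1}^n\Lambda^{2k}\psi_k.$$
Each $\psi_k$ is $\Lambda^{-k}$-Lipschitz, and $0\le\Phi(z)\le2\Gamma\|z\|$.

Move $z$ toward $\Pi_iz$ at unit speed, and let $h=d_{\{i\}}(z)>0$. If $i\in S$, then $d_S$ has derivative $-h/d_S$. Let $k\ge0$ be the largest integer such that $\psi_k$ is attained by a set $S$ with $|S|=k$ and $i\notin S$. It exists because the empty set attains $\psi_0$, and it satisfies $k<n$.

A set $S'$ that attains some $\psi_l$ also attains $\psi_{|S'|}$. So, for $l>k$, every minimizer of $\psi_l$ contains $i$, and $\psi_l$ has nonpositive upper right derivative.

Minimality of $S$ gives $d_S\le d_{S\cup\{i\}}/\Lambda$. By (A.8), $d_{S\cup\{i\}}\le\Lambda h/4$. Let $S'$ attain $\psi_{k+1}$ and put $l=|S'|$. Then
$$d_{S'}\le\Lambda^{l-k-1}d_{S\cup\{i\}}\le\Lambda^{l-k}h/4.$$
The upper right derivative of $\Lambda^{2l}\psi_l$ is therefore at most $-\Lambda^lh/d_{S'}\le-4\Lambda^k$. The terms of $\Phi$ with index at most $k$ increase at total rate at most $2\Lambda^k$. Hence $\Phi$ decreases at rate at least $2$ along the whole polygonal path, which proves the lemma. ∎

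Let $V(z)$ be the supremum of the lengths of all finite projection sequences started at $z$. It is a supremum of seminorms, so it is a seminorm. It satisfies
$$V(z)\le\Gamma\|z\|,\qquad V(\Pi_iz)\le V(z)-\|z-\Pi_iz\|.$$

Define
$$u_t=f(\theta(t))-y,\qquad z_t=J_0^\top H_0^{-1}u_t,\qquad r_{t,i}=\eta\pi_t(i)u_{t,i},\qquad s_t=\sum_i|r_{t,i}|\,\|b_i\|.$$
Then $\|z_0\|\le B$ and $\sqrt{\lambda_0}\|r_t\|\le s_t$. The numbers $\omega_i=\eta\pi_t(i)\|b_i\|^2$ sum to at most one, and
$$z_t-J_0^\top r_t=\Big(1-\sum_i\omega_i\Big)z_t+\sum_i\omega_i\Pi_iz_t,\qquad s_t=\sum_i\omega_i\|z_t-\Pi_iz_t\|.$$
Convexity gives $V(z_t-J_0^\top r_t)\le V(z_t)-s_t$. In particular, $s_t\le V(z_t)$.

We show by induction that the iterates stay within $4\Gamma B$ of $\theta(0)$ and that
$$\|\theta(t+1)-\theta(t)\|\le2s_t,\qquad V(z_{t+1})\le V(z_t)-s_t/2.\tag{A.9}$$
The step equals $-J(\theta(t))^\top r_t$, so its norm is at most $(1+\epsilon)s_t\le2s_t$. Combined with the earlier steps, this gives
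$$\|\theta(t+1)-\theta(0)\|\le4\big(V(z_0)-V(z_t)\big)+2V(z_t)\le4\Gamma B.$$
Let $\bar J$ be the average of $J$ over the segment from $\theta(t)$ to $\theta(t+1)$. Then $u_{t+1}=u_t-\bar JJ(\theta(t))^\top r_t$ and $\|\bar JJ(\theta(t))^\top-H_0\|\le3\epsilon\sqrt\kappa\,\lambda_0$. Therefore,
$$\|z_{t+1}-(z_t-J_0^\top r_t)\|\le3\epsilon\sqrt\kappa\,s_t\le\frac{s_t}{2\Gamma}.$$
Since $V$ is $\Gamma$-Lipschitz, (A.9) follows.

Summing (A.9) gives $\sum_ts_t\le2\Gamma B$, so the path has length at most $4\Gamma B$ and converges. It also gives $\sum_t\pi_t(i)|u_{t,i}|<\infty$. The limiting residual of every example with infinite total weight is thus zero.

Finally, suppose that $f(\theta^\infty)=y$. The component of $\theta^\infty-\theta(0)$ orthogonal to the rows of $J_0$ has norm at most $\epsilon\sum_ts_t\le2\epsilon\Gamma B$. Moreover,
$$\big\|J_0(\theta^\infty-\theta(0))-\big(y-f(\theta(0))\big)\big\|\le4\epsilon\sqrt{\lambda_0}\,\Gamma B.$$
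The remaining component is therefore within $4\epsilon\Gamma B$ of $J_0^\top H_0^{-1}(y-f(\theta(0)))$. Adding the two bounds proves the theorem. ∎
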